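# Minimax Estimators of Least Degree for a Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $S\sim W_p(\Sigma,n)$, $n\ge p\ge2$, and that $\Sigma$ is estimated under the entropy loss by a semialgebraic function of $S$. For each bound on the algebraic degree of the estimator, the smallest maximum risk is found exactly. It is attained by Perron's estimator with pooled weights. In particular, the least degree of a minimax estimator is $1+p(p-1)/2$, which is the degree of Perron's estimator. It is also shown that no semialgebraic minimax estimator is admissible when $p\ge3$, and that for algebraic computation trees minimax estimation has the same exponent as matrix multiplication.

*Key words and phrases:* admissibility, border rank, degree, entropy loss, equivariant, minimax, semialgebraic.

## 1. Introduction

We observe a Wishart matrix $S\sim W_p(\Sigma,n)$, $n\ge p\ge2$, where $\Sigma$ ranges over the cone $\mathcal P$ of positive definite matrices. An estimator is a map $\hat\Sigma:\mathcal P\to\mathcal P$, and its risk $\mathcal R(\Sigma,\hat\Sigma)$ is the expectation of
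$$\mathcal L_0(\Sigma,\hat\Sigma)=\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log\det(\Sigma^{-1}\hat\Sigma)-p.$$
Write $S=TT^t$ with $T$ in the group $G_T^+$ of lower triangular matrices with positive diagonal, and put
$$a_i=n+p+1-2i,\qquad D=\operatorname{diag}(1/a_1,\dots,1/a_p).$$
The estimator $\hat\Sigma^M=TDT^t$ of James and Stein (1961) is minimax (cf. Kiefer 1957), with constant risk $\mathcal R^M=\sum_i(\log a_i-E\log\chi^2_{n-i+1})$. Its average over the orthogonal group is better (Eaton 1970, Takemura 1984) but is hard to evaluate.

Perron (1990) approximated this average. Let $S=RLR^t$ with $R$ orthogonal and $L=\operatorname{diag}(\ell)$. Let $\operatorname{tr}_k$ denote the $k$th elementary symmetric function of the eigenvalues, and let $L_i$ be $L$ with $\ell_i$ replaced by $0$. Given weights $d=(d_1,\dots,d_p)^t$, his estimator is $R\operatorname{diag}(\ell_i\Psi_i)R^t$, where
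$$\Psi_i=d_1+\sum_{k=1}^{p-1}(d_{k+1}-d_k)\frac{\operatorname{tr}_k(L_i)}{\operatorname{tr}_k(L)}.\tag{1.1}$$
The choice $d_i=1/a_i$ gives his minimax estimator $\hat\Sigma^I$. The eigenvalues can be eliminated from this formula, for the estimator equals
$$d_1S+\sum_{k=1}^{p-1}(d_{k+1}-d_k)\frac{N_k(S)}{\operatorname{tr}_k(S)},\qquad N_k(S)=\sum_{j=0}^k(-1)^j\operatorname{tr}_{k-j}(S)S^{j+1}.\tag{1.2}$$
The approximation has thus replaced an integral by a rational function of $S$ without losing minimaxity. We ask how much further one can simplify. Is there a minimax estimator of lower degree? If not, how much risk does each reduction of the degree cost?

We allow a wide class of competitors. An estimator is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. This covers all finite combinations of arithmetic operations, radicals, spectral and triangular decompositions, truncation and isotonic regression. Formulas involving logarithms or integrals are in general not covered. No equivariance or continuity is required.

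A semialgebraic estimator has *degree at most $m+1$* if, for each $u\in\mathbb R^p$, every nonempty open subset of $\mathcal P$ contains a ball on which $y=u^t\hat\Sigma(S)u$ satisfies an equation $P(S,y)=0$, with $P$ a nonzero polynomial of total degree at most $m+1$. A *rational* estimator is one of the form $N(S)/Q(S)$, off the zeros of $Q$, with $N$ a matrix of polynomials and $Q$ a polynomial. It has degree at most $m+1$ if $\deg N\le m+1$ and $\deg Q\le m$. So has any estimator that chooses among finitely many such formulas by polynomial tests of arbitrary degree.

In section 2 we show that every semialgebraic estimator of bounded risk has a limit equivariant under $G_T^+$. In section 3 we deduce the exact minimax risk at each degree and show that it is attained by (1.2) with pooled weights. Of the amount by which $\hat\Sigma^M$ improves on $S/n$, degree $o(p)$ recovers a vanishing fraction and degree $\gg p$ recovers nearly all. To recover all of it one needs degree $1+p(p-1)/2$. In section 4 we prove that for $m=1$, and for $1\le m\le p/4$, Perron's formula is the only optimal one that is rational and orthogonally equivariant. Section 5 treats admissibility and the cost of computation.

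The closest earlier work is that of Takemura and Sheena (2005). They let the eigenvalues of $\Sigma$ separate and determined, under regularity conditions, the tail behaviour of orthogonally equivariant minimax estimators. We use the same limit. Semialgebraicity replaces both equivariance and regularity, and it lets us follow the degree through the limit. The averaging in the usual Hunt–Stein argument does not preserve the degree. The emergence of triangular symmetry in a generic limit is analogous to the theorem of Galligo (1974) on initial ideals. We know of no earlier lower bound on the degree or the cost of a minimax covariance estimator. Inadmissibility was known for particular minimax estimators (Dey and Srinivasan 1985) and for orthogonally equivariant estimators that violate the order of the eigenvalues (Sheena and Takemura 1992).

## 2. A triangular limit

For $A\in\mathcal P$ let $\hat\Sigma_A(TT^t)=TAT^t$. This estimator has constant risk. Since $E[T^tT]=D^{-1}$ when $\Sigma=I$, the constant is
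$$\mathcal R^M+\mathcal L_0(D,A).\tag{2.1}$$
For any estimator and any nonsingular $B$ put
$$(B^*\hat\Sigma)(S)=B^{-1}\hat\Sigma(BSB^t)B^{-t},\qquad F(T)=T^{-1}\hat\Sigma(TT^t)T^{-t}.$$
If $B\in G_T^+$, then
$$(B^*\hat\Sigma)(TT^t)=TF(BT)T^t,\qquad \mathcal R(BB^t,\hat\Sigma)=E_I\,\mathcal L_0(I,TF(BT)T^t).\tag{2.2}$$
We use the coordinates $T=Ve^x$, where $V$ is lower triangular with unit diagonal and $e^x=\operatorname{diag}(e^{x_1},\dots,e^{x_p})$. Let $\mathcal D=\{w:w_1>\dots>w_p\}$. The expansion needed in the next proof is derived in the appendix, section 6.

**Theorem 2.1.** Let $\hat\Sigma$ be semialgebraic with bounded risk. For each $w\in\mathcal D$ outside a finite union of hyperplanes there are a ball $\mathcal V$ of matrices $V$, an open cone $\mathcal C\ni w$, a number $c>0$ and a map $A:\mathcal V\to\mathcal P$ with the following properties.

a) $F(Ve^x)=A(V)+O(e^{-c|x|})$ as $|x|\to\infty$, uniformly for $V\in\mathcal V$ and $x\in\mathcal C$.

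b) Let $V\in\mathcal V$ and $B_r=Ve^{rw}$. On any ball with compact closure in $\mathcal P$, $B_r^*\hat\Sigma$ is analytic for large $r$ and converges uniformly, with its derivatives, to $\hat\Sigma_{A(V)}$ as $r\to\infty$.

c) $\sup_\Sigma\mathcal R(\Sigma,\hat\Sigma)\ge\mathcal R^M+\mathcal L_0(D,A(V))$ for all $V\in\mathcal V$.

*Proof.* Apply lemma 6.1 to the entries of $F$. It gives a basis $w^1,\dots,w^p\in\mathcal D$ with coordinate functions $\xi_j$ such that all $\xi_j(w)>0$. In the variables $s_j=e^{-\xi_j(x)}$, for $V\in\mathcal V$ and small $s$, each entry of $F(Ve^x)$ either vanishes identically or equals $s^\alpha h(V,s)$. Here $\alpha\in\mathbb Z^p$, and $h$ is analytic and nonzero up to and including $s=0$.

Take any $\theta$ with all $\xi_j(\theta)>0$, so that $\theta\in\mathcal D$. Let $B_r=Ve^{r\theta}$ and fix $T=V'e^z$. Then
$$B_rT=V\,(e^{r\theta}V'e^{-r\theta})\,e^{r\theta+z}.$$
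The middle factor tends to $I$, because its $(i,j)$ entry is $e^{r(\theta_i-\theta_j)}V'_{ij}$. The $s$-coordinates of $B_rT$ are $e^{-r\xi_j(\theta)-\xi_j(z)}$. Hence the coordinates of $B_rT$ tend to $(V,0)$, locally uniformly in $T$ and with all derivatives in $T$.

Suppose that an entry has some $\alpha_j<0$. We can then choose $\theta$ with $\sum_j\alpha_j\xi_j(\theta)<0$. The loss in (2.2) tends to infinity for every $T$, and by Fatou's lemma the risk is unbounded. Therefore all exponents are nonnegative and $F$ is analytic at $s=0$. Call its value there $A(V)$. This matrix is positive semidefinite. If it were singular the loss would again tend to infinity, so $A(V)\in\mathcal P$.

Now take $\theta=w$. Part b) follows from (2.2), and c) from Fatou's lemma and (2.1). For a), shrink $\mathcal V$ and take a cone around $w$ on which $\xi_j(x)\ge c|x|$ for all $j$. □

## 3. The minimax risk at a given degree

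A set $K\subset\{1,\dots,p-1\}$ cuts $\{1,\dots,p\}$ into blocks $(j,k]=\{j+1,\dots,k\}$, where $j<k$ are consecutive elements of $K\cup\{0,p\}$. The mean of the $a_i$ over $(j,k]$ is $n+p-j-k$. Define
$$d_i^K=\frac1{n+p-j-k}\quad(j<i\le k),\qquad \gamma(j,k)=\sum_{i=j+1}^k\log\frac{n+p-j-k}{a_i}.$$
Let $g(K)$ be the sum of $\gamma(j,k)$ over the blocks. For an integer $m\ge0$ put
$$g_m=\min\Big\{g(K):\sum_{k\in K}k\le m\Big\}.\tag{3.1}$$
Finally, let $\hat\Sigma^K$ be the estimator (1.2) with $d=d^K$. These weights are positive and nondecreasing, so $\hat\Sigma^K$ has the shrinkage and ordering properties: $\ell_i\ge\ell_j$ implies $\Psi_i\le\Psi_j$ and $\ell_i\Psi_i\ge\ell_j\Psi_j$ (Perron 1990, theorems 3.2 and 3.3).

**Lemma 3.1.** In theorem 2.1 suppose that $\hat\Sigma$ has degree at most $m+1$. Let $A=A(V)$ and $K=\{k:A_{kk}\ne A_{k+1,k+1}\}$. Then $\sum_{k\in K}k\le m$.

*Proof.* Fix a ball with compact closure in $\mathcal P$. The $(p,p)$ entry $y_r$ of $B_r^*\hat\Sigma$ has the form $u^t\hat\Sigma(B_rSB_r^t)u$. It therefore satisfies a nontrivial equation $P_r(S,y_r)=0$ of degree at most $m+1$ on an open subset of the ball. For large $r$ the equation holds on the whole ball, by analyticity. Normalize the coefficient vector of $P_r$ to length one and pass to a convergent subsequence. We obtain $P\ne0$ of degree at most $m+1$ with
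$$P\big(TT^t,(TAT^t)_{pp}\big)=0.\tag{3.2}$$
This holds on an open set, so it is a polynomial identity in $T$. The polynomial $P$ must involve $y$. Its leading coefficient $Q(S)$ as a polynomial in $y$ thus has degree at most $m$.

Regard $\mathbb R[S]$ as a subring of $\mathbb R[T]$. Let $H$ be a diagonal matrix of signs. Replacing $T$ by $TH$ in (3.2) shows that $(THAHT^t)_{pp}$ is a root of $P(S,\cdot)$, so its product with $Q$ is integral over $\mathbb R[S]$. Integral elements form a ring. Averaging over $H$, we find that $Q\bar y$ is integral, where
$$\bar y=\sum_kA_{kk}T_{pk}^2=A_{11}S_{pp}+\sum_{k\in K}(A_{k+1,k+1}-A_{kk})\frac{\Delta_k'}{\Delta_k}.$$
Here $\Delta_k$ and $\Delta_k'$ are the principal minors of $S$ on $\{1,\dots,k\}$ and $\{1,\dots,k,p\}$.

Thus $Q\bar y$ is a rational function of $S$ that is integral over $\mathbb R[S]$, and so it is a polynomial. The principal minors of a generic symmetric matrix are distinct irreducible polynomials. Hence $\bar y$ has denominator $\prod_{k\in K}\Delta_k$ in lowest terms, and this product divides $Q$. □

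**Theorem 3.1.** For every $m\ge0$, among the semialgebraic estimators of degree at most $m+1$,
$$\min_{\hat\Sigma}\ \sup_\Sigma\ \mathcal R(\Sigma,\hat\Sigma)=\mathcal R^M+g_m.$$
The minimum is attained by $\hat\Sigma^K$ for any $K$ that attains (3.1).

*Proof.* For the lower bound we may assume that the risk is bounded. Take $A$ and $K$ as in lemma 3.1. Hadamard's inequality, followed by minimization over the common value of $A_{ii}$ in each block, gives
$$\mathcal L_0(D,A)\ge\sum_i\{a_iA_{ii}-\log(a_iA_{ii})-1\}\ge g(K)\ge g_m.\tag{3.3}$$
Now apply theorem 2.1c). Note that equality throughout (3.3) requires that $K$ attain (3.1) and that $A=\operatorname{diag}(d^K)$.

Conversely, $\hat\Sigma^K$ is homogeneous of degree one and has the common denominator $\prod_{k\in K}\operatorname{tr}_k(S)$. Its degree is therefore at most $1+\sum_{k\in K}k$. To bound its risk we repeat Perron's computation with the new weights. By the identity of Stein (1977), the risk plus $p+\sum_iE\log\chi^2_{n-i+1}$ is the expectation of
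$$(n-p+1)\sum_i\Psi_i+\sum_{i\ne j}\frac{\ell_i\Psi_i-\ell_j\Psi_j}{\ell_i-\ell_j}+2\sum_i\ell_i\frac{\partial\Psi_i}{\partial\ell_i}-\sum_i\log\Psi_i.\tag{3.4}$$
Counting monomials gives
$$\sum_i\operatorname{tr}_k(L_i)=(p-k)\operatorname{tr}_k(L),\qquad\sum_{i\ne j}\frac{\ell_i\operatorname{tr}_k(L_i)-\ell_j\operatorname{tr}_k(L_j)}{\ell_i-\ell_j}=(p-k)(p-k-1)\operatorname{tr}_k(L).$$
Since $(p-k)(n-k)=\sum_{i>k}a_i$, the first two terms of (3.4) add up to $\sum_ia_id_i^K=p$. The third term is nonpositive by (1.1). Finally, $\Psi$ is the image of $d^K$ under a doubly stochastic matrix (Perron 1990, theorem 3.1), so $\sum_i\log\Psi_i\ge\sum_i\log d_i^K$. The risk is thus at most $\mathcal R^M+g(K)$. □

**Corollary 3.1.** The least degree of a semialgebraic minimax estimator is $1+p(p-1)/2$, and $\hat\Sigma^I$ has this degree.

*Proof.* By lemma 6.2a), $g(K)=0$ only if $K=\{1,\dots,p-1\}$. For this set $\hat\Sigma^K=\hat\Sigma^I$. □

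The number $g_0$ is the difference between the risks of $S/n$ and $\hat\Sigma^M$. The next result describes how much of it is left at degree $m+1$, uniformly in $n\ge p$.

**Theorem 3.2.** For all $m$ we have $g_m/g_0\ge1-12m/p$. Moreover, there are absolute constants $c_1,c_2>0$ such that
$$\frac{c_1}{(1+m/p)^2}\le\frac{g_m}{g_0}\le\frac{c_2}{(1+m/p)^2}\qquad\text{for }0\le m\le p^2/8.$$

*Proof.* By lemma 6.2a),
$$\frac{p^3}{8n^2}\le\frac{p^3-p}{6n^2}\le g_0\le\frac{p^3}{3n^2}.\tag{3.5}$$
For the first assertion we may assume $m\le p/2$. No cut exceeds $m$, so $g_m\ge\gamma(m,p)$ by lemma 6.2b). For $k\le m$ the same lemma gives
$$\gamma(k-1,p)-\gamma(k,p)\le\frac{p(p-1)}{2(n-k)^2}\le\frac{12g_0}p.$$
Summing over $k$ proves the assertion.

For the upper bound let $r=1+\lfloor m/p\rfloor$ and $u_j=\lceil pj^3/r^3\rceil$. Use the nonempty blocks among $(p-u_j,p-u_{j-1}]$, $1\le j\le r$. The cuts add up to at most $(r-1)p\le m$. The mean of the $a_i$ on the $j$th block is at least $n-p+u_j\ge nj^3/r^3$, and its size $b$ is less than $1+3pj^2/r^3$. A block with $b=1$ contributes nothing. If $b\ge2$, then $b\le6pj^2/r^3$, and by lemma 6.2a) the block contributes at most $72p^3/(n^2r^3)$. Hence $g_m\le72p^3/(n^2r^2)$.

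For the lower bound, take $K$ attaining (3.1) and consider the blocks that meet $\{i\ge p/2\}$. Their number $r$ is at most $1+\lfloor2m/p\rfloor\le1+\lfloor p/4\rfloor$, and their total size $N$ is at least $1+\lfloor p/2\rfloor$. Thus $N/r\ge3/2$. By convexity their sizes satisfy
$$\sum(b^3-b)\ge N^3/r^2-N\ge N^3/(2r^2).$$
Since all $a_i\le2n$, lemma 6.2a) gives $g_m\ge p^3/(384n^2r^2)$. Both bounds now follow from (3.5). □

## 4. A uniqueness property

When $m=1$ or $1\le m\le p/4$, the minimum (3.1) is attained only at $K=\{m\}$, by lemma 6.2c). In this range the elementary symmetric functions, which entered (1.1) through an approximation, are forced by optimality.

**Theorem 4.1.** Let $m=1$ or $1\le m\le p/4$. Let $\hat\Sigma$ be rational, orthogonally equivariant and of degree at most $m+1$, with maximum risk $\mathcal R^M+g_m$. Then, almost everywhere,
$$\hat\Sigma(S)=\frac1{n+p-m}\Big\{S+\frac p{n-m}\,\frac{N_m(S)}{\operatorname{tr}_m(S)}\Big\}.$$

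*Proof.* Write $\hat\Sigma=N/Q$ in lowest terms. For generic $u$ the fraction $u^tNu/Q$ is also in lowest terms. Its denominator divides the leading coefficient of any polynomial equation that it satisfies, so $\deg Q\le m$.

By equivariance, an orthogonal change of basis multiplies $Q$ by a constant. This constant is a continuous real character, and hence is $1$ on $SO(p)$. Thus $Q(S)=Q(L)$ is a symmetric polynomial in $\ell$. Equivariance also gives $\hat\Sigma=R\operatorname{diag}(\ell_i\Psi_i)R^t$ for some rational functions $\Psi_i$, which are permuted along with the $\ell_i$. With $d=d^{\{m\}}$, write
$$\frac{d_p-\Psi_i}{d_p-d_1}=\frac{f_i(\ell)}{Q(L)},$$
where $f_i$ is a Laurent polynomial.

Take $w$ and $B_r=Ve^{rw}$ as in theorem 2.1. The case of equality in (3.3) shows that $F(B_r)\to\operatorname{diag}(d)$. Let $B_r=RL^{1/2}\Gamma$ be a singular value decomposition with decreasing $\ell_i$. Then $\log\ell_i=2rw_i+O(1)$. Since $L^{1/2}\Gamma e^{-rw}=R^tV$ is bounded, $\Gamma_{ij}\to0$ for $i<j$. Every limit point of the orthogonal matrix $\Gamma$ is therefore a diagonal matrix of signs. Hence
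$$\operatorname{diag}(\Psi)=\Gamma F(B_r)\Gamma^t\to\operatorname{diag}(d).\tag{4.1}$$

We exclude further hyperplanes, so that the weights $\beta^tw$ of the distinct exponents $\beta$ occurring in $Q,f_1,\dots,f_p$ are distinct. In particular $Q(L)\ne0$ for large $r$. By permuting coordinates we may let $w$ range over all of $\mathbb R^p$, outside a finite symmetric union of hyperplanes. Let $\alpha(w)$ be the exponent of largest weight in $Q$, and let $J(w)$ index the $m$ largest coordinates of $w$. By (4.1), $f_i/Q$ tends to $1$ for $i\in J(w)$ and to $0$ otherwise. Comparing leading terms, we obtain two facts.

(i) No exponent of $f_i$ has larger weight than $\alpha(w)$.

(ii) The coefficient of $\ell^{\alpha(w)}$ in $f_i$ equals its coefficient in $Q$ if $i\in J(w)$, and is zero otherwise.

By (ii), $\alpha(w)$ determines $J(w)$. Let $i\in J(w)$ and $j\notin J(w)$. Symmetry of $Q$ gives $\alpha_i(w)\ge\alpha_j(w)$. If these were equal, exchanging $w_i$ and $w_j$ would change $J(w)$ without changing $\alpha(w)$. So $\alpha_i(w)\ge1$ for all $i\in J(w)$. As $\deg Q\le m$, it follows that $\alpha(w)$ is the indicator vector of $J(w)$.

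By (i), every exponent $\beta$ of $Q$ or $f_i$ satisfies $\beta^tw\le\max_{|J|=m}\sum_{j\in J}w_j$. By continuity this holds for all $w$. Taking for $w$ the coordinate vectors, the vector of ones and their negatives, we see that $\beta$ is the indicator of a set of size $m$. Therefore $Q=c\operatorname{tr}_m(L)$ for a constant $c$, and (ii) gives $f_i=c\,\ell_i\operatorname{tr}_{m-1}(L_i)$. Thus $\Psi$ is given by (1.1) with $d=d^{\{m\}}$. □

**Example.** For $m=1$ the estimator of theorem 4.1 is
$$\frac1{n-1}\Big\{S-\frac p{n+p-1}\,\frac{S^2}{\operatorname{tr}S}\Big\}.$$

**Corollary 4.1.** Up to null sets, $\hat\Sigma^I$ is the only rational, orthogonally equivariant minimax estimator of least degree if and only if $p=2$.

*Proof.* For $p=2$ apply theorem 4.1 with $m=1$. For $p\ge3$ let $\tau=\operatorname{tr}_3/(\operatorname{tr}_1\operatorname{tr}_2)$ and $\varepsilon>0$. Adding $\varepsilon\tau(S)S$ to $\hat\Sigma^I$ does not raise the degree. It increases the first two terms of (3.4) by $\varepsilon np\tau$ in total and decreases the last. The third term is unchanged, since $\tau$ is homogeneous of degree zero. Keeping only $k=1$ in (1.1) and using $\operatorname{tr}_1\operatorname{tr}_3\le\operatorname{tr}_2^2$, we see that this term is at most
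$$-4(d_2-d_1)\operatorname{tr}_2/\operatorname{tr}_1^2\le-4(d_2-d_1)\tau.$$
The new estimator is therefore minimax when $\varepsilon\le4(d_2-d_1)/(np)$. □

## 5. Admissibility and cost

Theorem 2.1 has two consequences that require no bound on the degree. The first uses shrinkage on a logarithmic scale, as in Berger (1980) and Dey and Srinivasan (1985). Here the shrinkage is confined to a cone on which the estimator is known.

**Theorem 5.1.** If $p\ge3$, every semialgebraic minimax estimator is inadmissible. In particular, $\hat\Sigma^I$ is inadmissible for $p\geq3$.

*Proof.* Theorem 2.1c) forces $A(V)=D$. Thus $F(Ve^x)=D+O(e^{-c|x|})$ on $\mathcal V\times\mathcal C$. Choose smooth functions $\chi,\psi,\eta$ with values in $[0,1]$, none identically zero, as follows. The function $\chi$ has compact support in $\mathcal V$. The function $\psi$ is defined on the unit sphere and has support in $\mathcal C$. The function $\eta$ is nondecreasing, vanishes on $[0,r_0]$ and is eventually $1$. Put
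$$\zeta=\chi(V)\,\psi(x/|x|)\,\eta(|x|),\qquad v=-\varepsilon\zeta\,\frac{x}{|x|^2},\qquad\tilde\Sigma=T\{F(T)+\operatorname{diag}(v)\}T^t.$$
For large $r_0$ and $0<\varepsilon\le1$, the matrix $\tilde\Sigma$ is positive definite.

The density of $T$ is proportional to $\prod_iT_{ii}^{n-i}\exp(-\operatorname{tr}(\Sigma^{-1}TT^t)/2)$. Hence the density of $(V,x)$ is proportional to
$$\prod_i\exp(a_ix_i-\kappa_ie^{2x_i}/2),\qquad\kappa_i=(V^t\Sigma^{-1}V)_{ii}.$$
Both $v$ and its derivatives are bounded, so integration by parts gives $E[\kappa_ie^{2x_i}v_i]=E[a_iv_i+\partial v_i/\partial x_i]$. Consequently
$$\mathcal R(\Sigma,\tilde\Sigma)-\mathcal R(\Sigma,\hat\Sigma)=E\Big[\operatorname{div}_xv+\sum_ia_iv_i-\log\det\big(I+F^{-1}\operatorname{diag}(v)\big)\Big].$$
Since $\eta'\ge0$, we have $\operatorname{div}_xv\le-\varepsilon\zeta(p-2)/|x|^2$. On the support of $v$ we have $(F^{-1})_{ii}=a_i+O(e^{-c|x|})$. The other terms therefore add up to at most $C(e^{-c|x|}|v|+|v|^2)$, with $C$ independent of $\varepsilon$ and of large $r_0$. The integrand is thus at most
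$$-\frac{\varepsilon\zeta}{|x|^2}\big\{p-2-C|x|e^{-c|x|}-C\varepsilon\big\}.$$
For $r_0$ large and $\varepsilon$ small, the risk difference is negative at every $\Sigma$. □

For the second consequence, a *program* is a finite algebraic computation tree. Starting from the entries of $S$ and real constants, it forms linear combinations, products, quotients and square roots, and it branches on signs. Its *cost* is the largest number of products, quotients and square roots along a path. Tests and linear combinations with constant coefficients are free, so $S/n$ has cost zero.

Let $\omega$ be the exponent of matrix multiplication. We use three published results (cf. Bürgisser, Clausen and Shokrollahi 1997).

- If the multiplication of $q\times q$ matrices is a limit of bilinear maps of tensor rank at most $\rho$, then $\rho\ge q^\omega$ (Bini 1980).
- For each $\varepsilon>0$, the characteristic polynomial of a $p\times p$ matrix can be computed in $O(p^{\omega+\varepsilon})$ operations (Keller-Gehrig 1985).
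- The gradient of a rational function costs at most a constant multiple of the cost of the function (Baur and Strassen 1983).

The passage to second-order terms below follows an idea of Strassen (1973).

**Theorem 5.2.** Let $p\ge8$ and $q=\lfloor p/8\rfloor$. If a program computes an estimator with
$$\sup_\Sigma\mathcal R(\Sigma,\hat\Sigma)<\mathcal R^M+\frac{q^3}{4n^2},\tag{5.1}$$
then its cost is at least $q^\omega/2$. On the other hand, for each $\varepsilon>0$, $\hat\Sigma^I(S)$ can be computed for almost all $S$ at cost $O(p^{\omega+\varepsilon})$.

By (3.5), the margin allowed in (5.1) is at least a fixed fraction of $g_0$. So the lower bound does not depend on exact minimaxity.

*Proof.* Let the cost be $\rho$. The estimator and all intermediate results are semialgebraic. On a dense open set the path is locally constant, the intermediate results are analytic, and each square root is either nonzero or locally zero.

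At a point of this set, differentiate twice the relation $z=uv$, $zv=u$ or $z^2=u$ that defines a step. The second differential of $z$ is a linear combination of earlier second differentials and of one symmetrized product of two linear forms. By induction, the second differential of $\hat\Sigma$ is a bilinear map of tensor rank at most $2\rho$. The same holds for $B_r^*\hat\Sigma$ on a dense set. By theorem 2.1b), the second differential of $\hat\Sigma_A$ at $I$ is a limit of maps of rank at most $2\rho$. By theorem 2.1c), $\mathcal L_0(D,A)<q^3/(4n^2)$.

Use the block subscripts $1,2,3$ for the index sets $(0,2q]$, $(4q,6q]$ and $(6q,8q]$, and put $a_*=n+p-6q\le2n$. Then $a_i>a_*+2q$ on the first set and $a_i<a_*-2q$ on the second. If the block $A_{11}$ had $q$ eigenvalues $\ge1/a_*$, the Courant–Fischer theorem would give $q$ eigenvalues of $D^{-1}A$ that are $\ge1+q/n$. If $A_{22}$ had $q$ eigenvalues $\le1/a_*$, it would give $q$ that are $\le1-q/n$. Both cases are impossible, because $\lambda-\log\lambda-1\ge q^2/(4n^2)$ when $|\lambda-1|\ge q/n$. So there are $2q\times q$ matrices $E_1,E_2$ with orthonormal columns such that
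$$A_{11}E_1=E_1\operatorname{diag}(\mu),\qquad A_{22}E_2=E_2\operatorname{diag}(\nu),\qquad\mu_i<1/a_*<\nu_j.$$

Let $Y$ vanish outside the blocks $Y_{21}$ and $Y_{31}$. The triangular factor of $I+s(Y+Y^t)$ is $I+sY+s^2Z+O(s^3)$, where $Z$ is lower triangular and $Z+Z^t=-YY^t$. The coefficient of $s^2$ in $\hat\Sigma_A$ is $YAY^t+ZA+AZ^t$. In its $(3,2)$ block, the part bilinear in $Y_{31}$ and $Y_{21}$ is
$$Y_{31}\,(A_{11}Y_{21}^t-Y_{21}^tA_{22}).\tag{5.2}$$
Given $M:2q\times q$ and $N:q\times q$, substitute
$$Y_{31}=ME_1^t,\qquad Y_{21}^t=E_1\tilde NE_2^t,\qquad\tilde N_{ij}=N_{ij}/(\mu_i-\nu_j).$$
Then (5.2), multiplied on the right by $E_2$, equals $MN$. Linear maps of the inputs and the output do not increase tensor rank. Hence $2\rho\ge q^\omega$.

For the upper bound, note that $N_k(S)=S\,\nabla\operatorname{tr}_{k+1}(S)$. By (1.2),
$$\hat\Sigma^I(S)=S\,\nabla_S\sum_{k=0}^{p-1}b_k\operatorname{tr}_{k+1}(S),$$
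where the $b_k$ are held fixed in the differentiation and are then set to $b_0=d_1$ and $b_k=(d_{k+1}-d_k)/\operatorname{tr}_k(S)$. This requires the characteristic polynomial, one gradient and one matrix product. □

## 6. Appendix

The first lemma is a version, with parameters, of the fractional power series expansion of an algebraic function on a cone (cf. McDonald 1995). We include a proof. It uses the standard facts that a semialgebraic function satisfies a nonzero polynomial equation and is analytic outside an algebraic hypersurface (Bochnak, Coste and Roy 1998).

**Lemma 6.1.** Consider finitely many semialgebraic functions $f(V,t)$ on $\mathbb R^N\times(0,\infty)^p$. For each $w\in\mathcal D$ outside a finite union of hyperplanes there are a basis $w^1,\dots,w^p\in\mathcal D\cap\mathbb Z^p$ of $\mathbb R^p$ in which $w$ has positive coordinates, a ball $\mathcal V$ and a number $\delta>0$ with the following property. After the substitution
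$$t_i=\prod_js_j^{-w^j_i},$$
each $f$ is, on $\mathcal V\times(0,\delta)^p$, either zero or of the form $s^\alpha h(V,s)$. Here $\alpha\in\mathbb Z^p$, and $h$ is analytic and nowhere zero on $\mathcal V\times(-\delta,\delta)^p$.

*Proof.* For each $f$ choose a squarefree polynomial $P(V,t,y)$, not divisible by $y$, such that $fP(V,t,f)=0$. Choose a nonzero polynomial $H=\sum_\beta H_\beta(V)t^\beta$ off whose zeros every $f$ is continuous. We also require $H$ to be divisible by the leading coefficient, the constant coefficient and the discriminant in $y$ of each $P$. The discriminant is taken to be $1$ if $P$ does not involve $y$.

Exclude the hyperplanes on which two exponents of $H$ have the same weight $\beta^tw$. Let $\beta_0$ be the exponent of largest weight. It remains the only such exponent on an open cone around $w$ contained in $\mathcal D$. Choose the integer basis inside this cone, with $w$ a positive combination of its vectors. Then
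$$H=t^{\beta_0}\{H_{\beta_0}(V)+\tilde H(V,s)\},$$
where $\tilde H$ is a polynomial vanishing at $s=0$. Choose a real $V_0$ with $H_{\beta_0}(V_0)\ne0$, and a complex polydisc about $(V_0,0)$ on which the expression in braces is bounded away from zero.

Remove the set $s_1\cdots s_p=0$ from the polydisc. Over what remains, the roots of each $P$ are finite, nonzero and distinct, so they form a finite covering. The fundamental group is generated by the $p$ coordinate loops. Replacing each $s_j$ by a suitable power of itself, which multiplies $w^j$ by a positive integer, therefore makes all the roots single-valued and holomorphic. The set where $V$ is real and $s$ is positive is connected. On it each $f$, being continuous, is either zero or one fixed root $y$.

The leading and constant coefficients of $P$ divide $H$. By Cauchy's bound on the roots of a polynomial, $(s_1\cdots s_p)^ky$ and $(s_1\cdots s_p)^k/y$ are bounded for some integer $k$. By Riemann's extension theorem both extend holomorphically to the polydisc. Their product is a monomial. By unique factorization of holomorphic germs, each is a monomial times a function that does not vanish near $(V_0,0)$. □

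**Lemma 6.2.** Let $b=k-j\ge1$ and $\bar a=n+p-j-k$.

a) $(b^3-b)/(6\bar a^2)\le\gamma(j,k)\le b^3/(3\bar a^2)$.

b) Adding an adjacent index $i$ to $(j,k]$ increases $\gamma$ by $b(b+1)/(2z^2)$ for some $z$ between $\bar a$ and $a_i$.

c) If $m=1$ or $1\le m\le p/4$, the minimum (3.1) is attained only at $K=\{m\}$.

*Proof.* a) The numbers $c_i=a_i-\bar a$ are $b-1,b-3,\dots,1-b$. By symmetry,
$$\gamma(j,k)=-\tfrac12\sum_i\log(1-c_i^2/\bar a^2).$$
The lower bound follows from $\sum_ic_i^2=(b^3-b)/3$. For the upper bound note that $\bar a\ge b$. Convexity and the midpoint rule give
$$\gamma(j,k)\le-\frac{b^2}{2\bar a^2}\sum_i\log\Big(1-\frac{c_i^2}{b^2}\Big)\le-\frac{b^3}{4\bar a^2}\int_{-1}^1\log(1-z^2)\,dz=(1-\log2)\frac{b^3}{\bar a^2}.$$

b) Let $X$ equal $\bar a$ with probability $b/(b+1)$ and $a_i$ otherwise. The increase is $(b+1)(\log EX-E\log X)$. Since $|a_i-\bar a|=b+1$, the variance of $X$ is $b$. Now apply Taylor's formula.

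c) The case $m=1$ follows from b). Otherwise let $K\ne\{m\}$ satisfy the constraint in (3.1). Let $k$ and $j$ be its largest and second largest elements, each taken as $0$ if absent. Then $k<m$ and $j\le m-k$. With $\gamma(0,0)=0$ we have
$$g(K)-g(\{m\})\ge\{\gamma(k,p)-\gamma(m,p)\}-\{\gamma(0,m)-\gamma(j,k)\}.$$
The first difference consists of $m-k$ increments of the kind in b), each at least $(p-m)^2/(2a_1^2)$. The second consists of at most $2(m-k)$ increments, each at most $m^2/(2a_m^2)$. Since $p-m\ge3m$ and $a_1/a_m\le p/(p-m)\le4/3$, the first difference is strictly larger. □
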